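\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\begin{center}
{\bf\LARGE How many rollouts does best-of-$N$ post-training need?\\[4pt] A VC-dimension perspective}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Language models deployed with best-of-$N$ sampling are often post-trained with only $m\ll N$ scored rollouts per prompt. Recent work bridges this gap by assuming Gaussian reward tails, and leaves open the cases of arbitrary tails and zero-one rewards. We determine when the gap can be bridged without any tail assumption. The answer depends on the family of sets that can occur as the high-reward responses to a prompt, through its VC dimension $d$ and its star number $s$. The smallest group size that permits training to arbitrary accuracy is exactly $\min\{N,d\}$. With $d$ rollouts per prompt, a number of prompts polynomial in $N$ suffices, and $d+1$ on-policy rollouts give an exactly unbiased best-of-$N$ policy gradient. At fixed accuracy, the smallest total number of rollouts is of order $\min\{N,s\}$. In particular, with polynomially many prompts, the required group size is either bounded or $\Omega(N/\log N)$. The main tool is an interpolation theorem: on a set system of fixed VC dimension $d$, every bounded function is a polynomial of degree $d$ with polynomially bounded coefficients.
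\end{abstract}

\section{Introduction}

Best-of-$N$ sampling draws $N$ responses to a prompt and keeps the one with the highest reward. For zero-one rewards its value is the pass@$N$ rate. A model that will be used in this way should be trained for it, and several post-training methods do so \cite{chow,tang,walder,bagirov}. Their unbiased estimators score at least $N$ responses to each training prompt. This becomes a serious restriction as deployment budgets grow.

Li, Qian and Mou \cite{li} formulated the problem of training for best-of-$N$ with $m\ll N$ rollouts per prompt. They assume that the upper tail of the reward distribution is Gaussian under every policy, and obtain estimators of a surrogate gradient with bias $O(\sqrt{\log N}/m^k)$ for any fixed $k$. They ask for methods that handle arbitrary tails and zero-one rewards. Some restriction is unavoidable, since for unrestricted zero-one rewards even the evaluation of pass@$N$ needs $m\gtrsim\sqrt N$ \cite{zhang}. This leaves the following question.
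\begin{quote}
\textit{If nothing is assumed about the reward tails, for exactly which reward classes can best-of-$N$ be trained with a group size that does not grow with $N$?}
\end{quote}

We answer it in terms of the \emph{level sets} $\{y:R(y)>t\}$ that a reward function may have. Level sets record how responses are ranked and ignore the reward scale. Let $d$ and $s$ be the VC dimension and the star number of the family of possible level sets. Throughout, a rollout is a response whose reward is observed. Our contributions are the following.
\begin{itemize}
\item We show that the maximum of $N$ rewards is a linear combination of minima of at most $d$ rewards, with coefficients of total size polynomial in $N$ (Theorem~\ref{thm:interp} and Lemma~\ref{lem:identity}). The existence of such a combination is classical. The polynomial bound is the new ingredient, and it controls the variance.
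\item We construct exactly unbiased estimators of the best-of-$N$ value from $d$ rollouts, and of its policy gradient from $d+1$ on-policy rollouts (Theorem~\ref{thm:est}).
\item We characterize the rollout complexity of post-training over all algorithms (Theorem~\ref{thm:main}). The minimal group size is $\min\{N,d\}$, and the minimal total number of rollouts is of order $\min\{N,s\}$. Every reward class therefore falls into one of three regimes (Corollary~\ref{cor:tri}).
\item When $s$ is finite, we reduce best-of-$N$ training to ordinary best-of-$m$ training with a rescaled KL coefficient. This reduction needs no knowledge of the level sets (Theorem~\ref{thm:reduction}).
\end{itemize}
Earlier work is discussed in Appendix~\ref{app:related}.

\section{Problem setup and a short formula for best-of-$N$}

\subsection{Prompts, rewards and the test-time-aware objective}

A prompt is a pair $(x,R)$ drawn from a law $P$. The policy is conditioned on $x$, and $R:\cY\to[0,1]$ is the reward function of the prompt. A fixed reward model, as in \cite{li}, is the case in which $x$ determines $R$. In general, the randomness of $R$ given $x$ represents what the policy cannot predict about the reward.

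The input and response spaces are countable. The reference policy $\pref(\cdot\mid x)$ has finite support for each $x$, and we consider only policies with finite expected KL divergence from it. As in \cite{li}, the objective is
\begin{equation}\label{eq:obj}
J_{N,\beta}(\pi)=\E_{(x,R)\sim P}\Big[V_N(\pi;x,R)-\beta\,\KL\big(\pi(\cdot\mid x)\,\|\,\pref(\cdot\mid x)\big)\Big],
\qquad
V_N(\pi;x,R)=\E\max_{i\le N}R(y_i),
\end{equation}
where $y_1,\dots,y_N$ are independent draws from $\pi(\cdot\mid x)$.

\subsection{Reward classes without tail assumptions}

\begin{assumption}\label{ass}
For each $x$ there is a known family $\cH_x$ of subsets of $\cY$ such that, almost surely, $\{y:R(y)>t\}\in\cH_x$ for all $t\in[0,1)$.
\end{assumption}

We call such an $R$ \emph{admissible}. The assumption is vacuous when $\cH_x$ contains all sets, and our results cover that case too. It also captures any class of reward functions that is closed under nondecreasing maps of $[0,1]$. Indeed, let $\cH_x$ consist of the level sets of such a class. Every member of the class is then admissible, so our upper bounds apply. The class contains the indicators of its level sets, which are the only rewards used in our lower bounds.

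We use three parameters. Each is a supremum over $x$ and may be infinite.
\begin{itemize}
\item The \emph{VC dimension} $d$ is the largest size of a set of responses all of whose subsets are cut out by members of $\cH_x$. Such a set is called shattered. We assume $d\ge1$.
\item The \emph{star number} $s$ is the largest $k$ for which there are $y_1,\dots,y_k\in\cY$ and $h_1,\dots,h_k\in\cH_x$ with $y_j\in h_i$ if and only if $i=j$. This is the parameter of Hanneke and Yang \cite{hy}, centered at the empty set. Clearly $d\le s$.
\item The \emph{dual dimension} $d^*$ is the largest number of members of $\cH_x$ whose Venn diagram has no empty cell, taken to be at least one. It satisfies $d^*<2^{d+1}$ \cite{assouad}.
\end{itemize}

For example, if the reward depends only on a final answer with $A$ possible values, then $d\le s\le A$. As a second example, let $R(y)=g(\langle w,\phi(x,y)\rangle)$ with known features $\phi\in\mathbb R^D$, where the vector $w$ and the nondecreasing link $g$ vary arbitrarily between prompts. The level sets are halfspaces, so $d,d^*\le D+1$, while $s$ can be infinite as soon as $D\ge2$. Because $g$ is free, this example includes zero-one rewards and places no restriction on the tails.

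\subsection{A short maximum--minimums identity}

Inclusion--exclusion writes the maximum of $N$ numbers as a signed sum of $2^N-1$ minima, one of which involves all $N$ numbers. Under Assumption~\ref{ass} it can be shortened drastically. The reason is the following theorem. We identify sets with their indicator vectors, and write $\|Q\|$ for the sum of the absolute values of the coefficients of a multilinear polynomial $Q$.

\begin{theorem}\label{thm:interp}
Let $\cF\subseteq\{0,1\}^\ell$ be nonempty, with VC dimension at most $d$ and dual dimension at most $d^*$, where $d,d^*\ge1$. Every function $f:\cF\to[-1,1]$ agrees on $\cF$ with a multilinear polynomial $Q$ such that
\[
\deg Q\le d,\qquad \|Q\|\le|\cF|^{a},\qquad a:=12d^*+2d+7 .
\]
\end{theorem}

For finite $d$, put
\[
W:=\big(1+\min\{N,s\}\big)^{da}.
\]
This is at most a polynomial in $N$ whose degree is bounded in terms of $d$ alone. We take the minimum over an empty set to be $1$.

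\begin{lemma}\label{lem:identity}
Suppose $d<\infty$. For every $x$ and $y_1,\dots,y_N$ there are coefficients $c_T$, indexed by the sets $T\subseteq[N]$ with $|T|\le d$, such that $\sum_T|c_T|\le W$ and
\begin{equation}\label{eq:identity}
\max_{i\le N}R(y_i)=\sum_{|T|\le d}c_T\,\min_{i\in T}R(y_i)
\qquad\text{for every admissible }R .
\end{equation}
\end{lemma}

Both results are proved in Appendix~\ref{app:identity}. The degree of the polynomial $W$ must grow with $d$. If $\cH_x$ consists of all sets of size at most $d$ and the $y_i$ are distinct, then M\"obius inversion forces $c_T=(-1)^{|T|+1}$ for nonempty $T$, so $\sum_T|c_T|\ge\binom Nd$.

\section{Finite-rollout estimators and post-training}

\subsection{Promptwise unbiased estimators}

Each term in \eqref{eq:identity} involves at most $d$ rewards, so sampling the terms gives unbiased estimators. For a differentiable policy $\pi_\theta$ that is positive on the support of $\pref$, write $S_\theta(x,y)=\nabla_\theta\log\pi_\theta(y\mid x)$.

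\begin{theorem}\label{thm:est}
Suppose $d<\infty$ and fix $x$.
\begin{enumerate}
\item[(i)] For every policy $\pi$ there is an estimator $\widehat V$ that scores at most $d$ responses and satisfies $\E\widehat V=V_N(\pi;x,R)$ and $|\widehat V|\le W$ for every admissible $R$.
\item[(ii)] Let $d+1\le m\le N$, and let $y_1,\dots,y_m$ be independent draws from $\pi_\theta(\cdot\mid x)$. There are advantages $A_1,\dots,A_m$, which are functions of $x$, $\theta$, these responses and their rewards, such that for every admissible $R$,
\[
\E\Big[\frac1m\sum_{j=1}^mA_j\,S_\theta(x,y_j)\Big]=\nabla_\theta V_N(\pi_\theta;x,R),
\qquad |A_j|\le N^{d+1}W .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (ii) has the advantage-weighted form used in \cite{li}. It has no bias and targets the exact objective, so it creates no bias floor in stochastic gradient ascent. The price is a variance bound polynomial in $N$, where the Gaussian model gives a logarithmic one. Note that the rollouts need not identify the reward of any single prompt. In the halfspace example with zero-one rewards, they reveal only $m$ bits about $w$.

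\begin{remark}
Theorem~\ref{thm:est} is a statement about reward information. The estimators use the family $\cH_x$, and their direct implementation draws $N$ responses, most of which are never scored. Section~\ref{sec:reduction} gives a method that also generates only $m$ responses.
\end{remark}

\subsection{The rollout complexity of post-training}

We now allow arbitrary training algorithms. An algorithm knows $N$, $\beta$, $\pref$, the families $\cH_x$, the marginal law of $x$, and a set $\Pi$ of at most $K$ comparison policies. It receives $n$ independent prompts and sees their inputs $x$. For each prompt it may score up to $m$ responses from the support of $\pref(\cdot\mid x)$, chosen adaptively and in any order. It then outputs a policy $\widehat\pi$, not necessarily in $\Pi$. Its regret is
\[
\max_{\pi\in\Pi}J_{N,\beta}(\pi)-\E\,J_{N,\beta}(\widehat\pi).
\]
Let $n^*(m,N,\varepsilon)$ be the least $n\ge1$ such that, for every choice of $\pref$, $\Pi$ and the law of $x$, some algorithm has regret at most $\varepsilon$ under all reward laws satisfying Assumption~\ref{ass}. Set $n^*=\infty$ if there is no such $n$. We hold $\beta$ and $K$ fixed in order to isolate the roles of $m$ and $N$.

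\begin{theorem}\label{thm:main}
There are universal constants $C,\varepsilon_0>0$ such that the following hold for all families $(\cH_x)$, all $\beta\in(0,1]$, $K\ge2$ and $m,N\ge1$.
\begin{enumerate}
\item[(i)] $n^*(m,N,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $m\ge\min\{N,d\}$.
\item[(ii)] We have
\[
n^*(m,N,\varepsilon)\le K\big\lceil 8B^2\varepsilon^{-2}\log(2K)\big\rceil,
\]
with $B=W$ if $m\ge d$, and with $B=1$ if $m\ge\min\{N,s\}$.
\item[(iii)] If $\varepsilon\le\varepsilon_0$ and $n=n^*(m,N,\varepsilon)$ is finite, then
\[
\min\{N,s\}\le C\,mn
\qquad\text{and}\qquad
\min\{N,d\}\le C\,m\min\{m,\log(2n)\}.
\]
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. Part (i) identifies the minimal group size exactly. Parts (ii) and (iii) identify the minimal total budget: for fixed $K$ and $\varepsilon\le\varepsilon_0$,
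\[
\min_{m\ge1}\;m\cdot n^*(m,N,\varepsilon)\;\asymp\;\min\{N,s\},
\]
with constants that do not depend on the reward class. They also give the following classification directly.

\begin{corollary}\label{cor:tri}
Fix the families $(\cH_x)$, $\beta\in(0,1]$, $K\ge2$ and $\varepsilon\in(0,\varepsilon_0]$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $s<\infty$, then $m=d$ rollouts per prompt and $O(1)$ prompts suffice.
\item[(b)] If $d<s=\infty$, then $m=d$ rollouts per prompt and $N^{O(1)}$ prompts suffice. Every algorithm needs $mn=\Omega(N)$.
\item[(c)] If $d=\infty$, then every algorithm needs $m=\Omega(\sqrt N)$, however many prompts it uses. With $N^{O(1)}$ prompts it needs $m=\Omega(N/\log N)$.
\end{enumerate}
\end{corollary}

Thus a bounded group size is possible exactly when the VC dimension is finite. In case (c), training with bounded groups has to rely on some further assumption, such as the Gaussian tail model of \cite{li}.

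\begin{remark}
The family need not be known for small groups to determine the best-of-$N$ value. Let $R$ and $R'$ be random rewards whose level sets lie in two possibly different families of VC dimension at most $d$. By Sauer's lemma, the union of these families has VC dimension at most $2d+1$. Applying Lemma~\ref{lem:identity} to the union gives, for any $y_1,\dots,y_N$,
\[
\Big|\E\max_iR(y_i)-\E\max_iR'(y_i)\Big|
\le (N+1)^{C_d}\max_{|T|\le2d+1}\Big|\E\min_{i\in T}R(y_i)-\E\min_{i\in T}R'(y_i)\Big|,
\]
where $C_d$ depends only on $d$.
\end{remark}

\subsection{A reduction to matched-budget training}\label{sec:reduction}

When the star number is finite, a larger group permits a much simpler method. Train a policy for best-of-$m$ with KL coefficient $\beta m/N$, using any existing matched-budget algorithm. At deployment, draw each of the $N$ responses from this policy with probability $m/N$, and from $\pref$ otherwise. Write $J^*_{N,\beta}$ for the supremum of \eqref{eq:obj} over all policies.

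\begin{theorem}\label{thm:reduction}
Suppose Assumption~\ref{ass} holds with $s<\infty$. Let $\beta>0$, $m<N$ and $q=m/N$. For every policy $\pi'$, the mixture $\bar\pi=(1-q)\pref+q\pi'$ satisfies
\[
J^*_{N,\beta}-J_{N,\beta}(\bar\pi)
\le\big[J^*_{m,\beta q}-J_{m,\beta q}(\pi')\big]
+e^{-m/s}+\frac1m+\frac{\beta m}{N}\log\frac{eN}{m}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bracket is the error of matched-budget training, including any approximation error of the policy class. The next two terms are $O(\varepsilon)$ once $m\ge s\log(1/\varepsilon)+1/\varepsilon$, and the last term vanishes as $N$ grows. The method never uses the families $\cH_x$.

\section{Discussion}

Without tail assumptions, two parameters govern best-of-$N$ post-training. The VC dimension sets the number of rollouts needed on each prompt, and the star number sets the number needed in total. Our results are theoretical, and the exponent in $W$ is too large for the unbiased estimators to be practical as they stand. Several questions remain.
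\begin{itemize}
\item The optimal exponent in Lemma~\ref{lem:identity} lies between $d$ and $O(d(d+d^*))$. We do not know whether it is $O(d)$.
\item The threshold $\min\{N,d\}$ concerns training to arbitrary accuracy. At a fixed accuracy, our bounds place the minimal group size between a constant times its square root and the threshold itself.
\item Parametric tails and bounded VC dimension are incomparable assumptions. A characterization that includes restrictions on the reward distribution would cover both.
\end{itemize}

\appendix

\section{Further related work}\label{app:related}

\paragraph{Training for a test-time procedure.}
Estimators for best-of-$N$, pass@$k$ and max@$k$ objectives are developed in \cite{chow,tang,walder,bagirov}. InfAlign \cite{infalign} optimizes an inference-time win rate by calibrating and transforming the reward. TailRL \cite{tailrl} optimizes a mixture of best-of-$k$ values with $k$ up to the group size. Our problem and objective come from \cite{li}, which builds on the Gaussian tail extrapolation of \cite{li2}. Hanneke, Wang and Xu \cite{hwx} use a combinatorial dimension for a different question, the learnability of test-time selection under an unknown reward.

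\paragraph{Limits of extrapolation.}
Linial and Nisan \cite{ln} showed that approximating the probability of a union of $N$ arbitrary events from their $m$-wise intersections requires $m$ of order $\sqrt N$. For pass@$N$ evaluation, Singh and Singh \cite{singh} study what a fixed group size identifies. Zhang, Wen and Chen \cite{zhang} prove that consistent estimation is possible exactly when $N=o(\min\{m^2,m\log n\})$. The second inequality in Theorem~\ref{thm:main}(iii) carries this moment-matching obstruction over to KL-regularized optimization on a shattered set. The form of that bound is theirs.

\paragraph{Short inclusion--exclusion formulas.}
Monomials of degree at most $d$ are known to span all functions on a family of VC dimension $d$ \cite{fp,smol}. That argument gives no useful bound on the coefficients. Formulas of polynomial size are known for geometric families such as balls \cite{nw,edels}. For general families with polynomially many members, quasi-polynomial bounds appear in work on inclusion--exclusion \cite{goaoc} and on population recovery \cite{wy}. We are not aware of an earlier polynomial bound for all families of bounded VC dimension. Our proof combines the classical degree reduction with a recursion along a tree of similar coordinates. The tree is modeled on the spanning trees of low crossing number of Chazelle and Welzl \cite{cw}. Lemma~\ref{lem:hit} below is a version of the relation between the star number and teaching sets in \cite{hy}.

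\section{Proofs for the maximum--minimums identity}\label{app:identity}

We use two published results. \emph{Sauer's lemma} \cite{sauer} says that a family of VC dimension at most $d$ on $\ell$ points has at most $\sum_{i\le d}\binom\ell i\le(\ell+1)^d$ members. \emph{Haussler's packing bound} \cite{haussler} concerns a set of binary vectors of VC dimension at most $D$, any two of which differ in at least a fraction $\eta>0$ of their coordinates. Such a set has at most $e(D+1)(2e/\eta)^D$ members. For $D\ge1$ this is at most $(32/\eta)^D$.

For $h\in\{0,1\}^\ell$ write $h_T=\prod_{i\in T}h_i$. Products are made multilinear using $h_i^2=h_i$, so that $\|QQ'\|\le\|Q\|\,\|Q'\|$.

\begin{lemma}\label{lem:reduce}
Let $\cF$ have VC dimension at most $d$. Every multilinear polynomial $Q$ of degree at most $d+2$ agrees on $\cF$ with one of degree at most $d$ and norm at most $4^{d+1}\|Q\|$.
\end{lemma}

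\begin{proof}
Let $|T|=d+1$. Since $T$ is not shattered, there is $U\subseteq T$ such that
\[
\prod_{i\in U}h_i\prod_{i\in T\setminus U}(1-h_i)=0\qquad\text{for all }h\in\cF .
\]
Expanding this product expresses $h_T$, on $\cF$, as a signed sum of fewer than $2^{d+1}$ monomials indexed by proper subsets of $T$. Make one such substitution in every monomial of degree above $d$. This lowers the degree by at least one and multiplies the norm by at most $2^{d+1}$. Two rounds suffice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

We use induction on $k=|\cF|$, with $d$ and $d^*$ fixed. For $k=1$ a constant polynomial works. Let $k\ge2$. The idea is to replace the coordinates by differences that are rarely nonzero, and to recurse on the small subfamilies where they are nonzero.

\paragraph{Ordering the coordinates.}
The \emph{column} of coordinate $i$ is the vector $(h_i)_{h\in\cF}$. The set of columns has VC dimension at most $d^*$. The distance between two vectors in $\{0,1\}^{\cF}$ is the fraction of entries in which they differ.

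Start a list with the all-zero vector and the all-one vector. At step $j=1,\dots,\ell$, choose an unused coordinate whose column is farthest from the current list, relabel it $j$, and append its column. Let $\eta_j$ be its distance from the list just before it is appended, and call a nearest earlier member of the list its \emph{parent}.

The distances from any column to the two constant vectors sum to one, and the list only grows. Hence
\[
\tfrac12\ge\eta_1\ge\eta_2\ge\cdots\ge\eta_\ell .
\]
The first $j$ columns have pairwise distances at least $\eta_j$. Haussler's bound therefore gives $\eta_j^{d^*}\le32^{d^*}/j$, which also holds when $\eta_j=0$. It follows that
\begin{equation}\label{eq:sum}
\sum_{j=1}^\ell\eta_j^{a}
\le2^{-(a-2d^*)}\sum_{j\ge1}\frac{2^{10d^*}}{j^2}
\le2^{12d^*+1-a}=2^{-2d-6}.
\end{equation}

\paragraph{Decomposing the function.}
Let $z_j(h)$ indicate that column $j$ and its parent differ at $h$. Then $z_j$ is one of
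\[
h_j,\qquad 1-h_j,\qquad h_j+h_i-2h_ih_j\quad(i<j),
\]
so $\deg z_j\le2$ and $\|z_j\|\le4$. The subfamily $\cF_j=\{h\in\cF:z_j(h)=1\}$ has $\eta_jk\le k/2$ members.

The values $z_1(h),z_2(h),\dots$ determine $h_1,h_2,\dots$ in turn. Hence at most one $h^\circ\in\cF$ has $z_j(h^\circ)=0$ for all $j$. Put $b=f(h^\circ)$ if it exists, and $b=0$ otherwise. Splitting according to the first nonzero $z_j$, we obtain on $\cF$
\begin{equation}\label{eq:split}
f=b+\sum_{j=1}^\ell z_j\,g_j,
\qquad g_j:=(f-b)\prod_{i<j}(1-z_i),
\qquad |g_j|\le2 .
\end{equation}

\paragraph{Applying the induction hypothesis.}
Discard the indices with $\cF_j=\emptyset$, whose terms vanish. Passing to a subfamily increases neither dimension. So for each remaining $j$, the function $g_j$ agrees on $\cF_j$ with a polynomial $Q_j$ of degree at most $d$ and norm at most $2(\eta_jk)^a$. Since $z_j=0$ on $\cF\setminus\cF_j$, we have $z_jQ_j=z_jg_j$ on all of $\cF$.

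The polynomial $\sum_jz_jQ_j$ has degree at most $d+2$ and norm at most $8k^a\sum_j\eta_j^a$. Apply Lemma~\ref{lem:reduce} to it and add $b$. By \eqref{eq:split}, the result $Q$ has degree at most $d$ and agrees with $f$ on $\cF$. By \eqref{eq:sum},
\[
\|Q\|\le1+2^{2d+5}k^a\sum_j\eta_j^a\le1+\frac{k^a}2\le k^a .
\]
This completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:identity}}

\begin{lemma}\label{lem:hit}
Every finite set $Y\subseteq\cY$ has a subset $Y'$ with $|Y'|\le s$ that meets every $h\in\cH_x$ meeting $Y$. For this subset, $\max_{Y'}R=\max_YR$ for all admissible $R$, where an empty maximum is $0$.
\end{lemma}

\begin{proof}
Take $Y'$ minimal under inclusion among the subsets that meet every such $h$. By minimality, each $y\in Y'$ has some $h\in\cH_x$ with $h\cap Y'=\{y\}$. Hence $|Y'|\le s$. For every $t\in[0,1)$, the set $\{R>t\}$ meets $Y$ if and only if it meets $Y'$, so the two maxima agree.
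\end{proof}

To prove Lemma~\ref{lem:identity}, apply Lemma~\ref{lem:hit} to $\{y_1,\dots,y_N\}$, and identify $Y'$ with a subset of $[N]$ by choosing one index for each of its elements. The family $\cF=\{h\cap Y':h\in\cH_x\}$ has VC dimension at most $d$ and dual dimension at most $d^*$. By Sauer's lemma, $|\cF|\le(1+\min\{N,s\})^d$.

Apply Theorem~\ref{thm:interp} to the function on $\cF$ that indicates a nonempty set. This gives coefficients $c_T$, for $T\subseteq Y'$ with $|T|\le d$, whose absolute values sum to at most $W$. Set the other coefficients to zero. Evaluating at the level set $\{R>t\}$ gives
\[
\mathbf 1\Big\{\max_{i\le N}R(y_i)>t\Big\}=\sum_Tc_T\,\mathbf 1\Big\{\min_{i\in T}R(y_i)>t\Big\},\qquad t\in[0,1).
\]
Integrating over $t$ proves \eqref{eq:identity}. \qed

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:est}}

Fix coefficients $c_T$ as in Lemma~\ref{lem:identity} for each tuple $(y_1,\dots,y_N)$. They do not depend on $R$.

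\paragraph{Value.}
Draw $y_1,\dots,y_N$ from $\pi(\cdot\mid x)$ and put $w=\sum_T|c_T|\le W$. If $w=0$, return $0$. Otherwise choose $T$ with probability $|c_T|/w$, score the responses indexed by $T$, and return
\[
\widehat V=w\,\mathrm{sign}(c_T)\min_{i\in T}R(y_i).
\]
By \eqref{eq:identity}, $\E[\widehat V\mid y_1,\dots,y_N]=\max_iR(y_i)$. This proves (i).

\paragraph{Gradient.}
Let $y_1,\dots,y_N$ be independent draws from $\pi_\theta(\cdot\mid x)$. Differentiating the finite sum that defines $V_N$ and using symmetry gives
\[
\nabla_\theta V_N=N\,\E\big[S_\theta(x,y_1)\max_iR(y_i)\big].
\]
Let $I$ consist of the index $1$ and an independent uniform $(m-1)$-subset of $\{2,\dots,N\}$. Since $d\le m-1$, every $T$ with $|T|\le d$ satisfies $\Pr(T\subseteq I)\ge N^{-d}$. Define
\[
U=N\sum_{T\subseteq I,\ |T|\le d}\frac{c_T}{\Pr(T\subseteq I)}\min_{i\in T}R(y_i).
\]
Then $|U|\le N^{d+1}W$ and $\E[U\mid y_1,\dots,y_N]=N\max_iR(y_i)$.

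List the responses indexed by $I$ in increasing order of index as $v=(v_1,\dots,v_m)$. They are independent draws from $\pi_\theta(\cdot\mid x)$, and $v_1=y_1$. The conditional mean $A(v)=\E[U\mid v]$ depends on $R$ only through $R(v_1),\dots,R(v_m)$. It satisfies
\[
|A(v)|\le N^{d+1}W,\qquad \E[A(v)S_\theta(x,v_1)]=\nabla_\theta V_N .
\]
Given a group of $m$ rollouts, let $A_j$ be the value of $A$ when the $j$th rollout is moved to the front. Averaging over $j$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and of sufficiency in (i)}

Each prompt yields an unbiased estimate of $\E V_N(\pi;x,R)$, with values in $[-B,B]$, for any one policy $\pi$. If $m\ge d$, use Theorem~\ref{thm:est}(i). If $m\ge\min\{N,s\}$, draw $N$ responses, score the subset $Y'$ from Lemma~\ref{lem:hit}, and return its largest reward.

Assign $n'=\lceil8B^2\varepsilon^{-2}\log(2K)\rceil$ prompts to each $\pi\in\Pi$. Average the estimates and subtract the known KL term to obtain $\widehat J(\pi)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
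\[
\E\max_{\pi\in\Pi}|\widehat J(\pi)-J_{N,\beta}(\pi)|\le B\sqrt{2\log(2K)/n'}\le\varepsilon/2 .
\]
A maximizer of $\widehat J$ therefore has regret at most $\varepsilon$. Finally, if $m\ge\min\{N,d\}$, then $m\ge d$ or $m\ge N$, so one of the two cases applies. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

Fix $x$ and suppress it. For $p\in[0,1]$ and an integer $k\ge1$, we have $(1-p)e^p\ge1-p^2$, and hence
\begin{equation}\label{eq:exp}
(1-p)^k\ge e^{-kp}(1-kp^2).
\end{equation}
We also use the formula $V_k(\pi;R)=\int_0^1[1-(1-\pi(R>t))^k]\,dt$.

\paragraph{The value of the mixture.}
If a level set has probability $p$ under $\pi'$, then $N$ draws from $\bar\pi$ all miss it with probability at most
\[
(1-qp)^N\le e^{-mp}\le(1-p)^m+mp^2e^{-mp}\le(1-p)^m+1/m .
\]
By convexity, $\KL(\bar\pi\|\pref)\le q\,\KL(\pi'\|\pref)$. Integrating over $t$ and over prompts gives
\begin{equation}\label{eq:mix}
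J_{N,\beta}(\bar\pi)\ge J_{m,\beta q}(\pi')-1/m .
\end{equation}

\paragraph{Splitting an arbitrary policy.}
We claim that every $\pi$ can be written as $q\pi_1+(1-q)\pi_2$, where
\begin{equation}\label{eq:peel}
h\in\cH_x,\quad\pi_2(h)>0\qquad\Longrightarrow\qquad\pi_1(h)\ge1/s .
\end{equation}
We remove mass from $\pi$ in rounds. In each round, apply Lemma~\ref{lem:hit} to the support of the remaining mass. If the resulting $Y'$ is empty, replace it by any one point of that support. Remove equal amounts from the points of $Y'$ until one of them is exhausted or the total removed reaches $q$.

The total reaches $q$ after finitely many rounds. Let $q\pi_1$ be the removed mass. A set $h\in\cH_x$ that meets the final support meets $Y'$ in every round. It thus contains at least a fraction $1/s$ of each removal, which proves \eqref{eq:peel}.

\paragraph{Comparing the optimal values.}
Let $h$ be a level set and $p=\pi_1(h)$. If $\pi_2(h)=0$, Bernoulli's inequality gives $(1-\pi(h))^N=(1-qp)^N\ge(1-p)^m$. Otherwise \eqref{eq:peel} gives $(1-p)^m\le e^{-m/s}$. In both cases $(1-\pi(h))^N\ge(1-p)^m-e^{-m/s}$, so
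\[
V_N(\pi;R)\le V_m(\pi_1;R)+e^{-m/s}.
\]
Since $\pi_1\le\pi/q$ and $\pi_2\le\pi/(1-q)$,
\begin{align*}
q\,\KL(\pi_1\|\pref)+(1-q)\,\KL(\pi_2\|\pref)
&\le\KL(\pi\|\pref)+q\log\frac1q+(1-q)\log\frac1{1-q}\\
&\le\KL(\pi\|\pref)+q\log\frac eq .
\end{align*}
The policy $\pi_1$ depends on $x$ but not on $R$. Dropping the nonnegative KL term of $\pi_2$ and averaging over prompts, we get
\[
J_{N,\beta}(\pi)\le J^*_{m,\beta q}+e^{-m/s}+\beta q\log(e/q).
\]
Take the supremum over $\pi$ and combine with \eqref{eq:mix}. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Each construction uses one input $x$ and two laws $P_0,P_1$ on indicators of members of $\cH_x$. Let $J^i$ be the objective under $P_i$, and put $\Reg_i(\pi)=\max J^i-J^i(\pi)\ge0$. The maximum is over all policies, and is attained because the support of $\pref$ is finite. Let $\Pi$ consist of one maximizer of each $J^i$.

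Suppose that $\Reg_0+\Reg_1\ge\Delta$ for all policies, and that the two laws of the algorithm's transcript are within total variation $1/2$. Integrating against the overlap of these laws shows that the two expected regrets sum to at least $\Delta/2$. One of them is then at least $\Delta/4$. We use this two-point argument three times, and take $\varepsilon_0=e^{-12}/5$.

\subsection{Necessity in Theorem~\ref{thm:main}(i)}

Suppose $k:=m+1\le\min\{N,d\}$. Choose a shattered set of size $k$ and identify it with $[k]$. Let $\pref$ be a nonuniform law with support $[k]$. The set of rewarded responses in $[k]$ is a uniform subset of even size under $P_0$, and of odd size under $P_1$. Under either law, any $k-1$ rewards are independent fair bits. The two transcript laws therefore coincide.

It remains to show that $J^0$ and $J^1$ have no common maximizer, since compactness then gives $\Delta>0$. By inclusion--exclusion,
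\[
J^1(\pi)-J^0(\pi)=2^{1-k}G(\pi),\qquad
G(\pi):=\sum_{U\subseteq[k]}(-1)^{|U|}\Big(\sum_{i\notin U}\pi_i\Big)^N
=N!\,[u^N]\prod_{i=1}^k(e^{\pi_iu}-1),
\]
where $[u^N]$ extracts the coefficient of $u^N$.

Suppose $\pi$ maximizes both objectives. The reward terms are polynomials and the KL term has infinite slope at the boundary of the simplex, so all $\pi_i$ are positive. Subtracting the two first-order conditions shows that the partial derivatives of $G$ at $\pi$ are all equal. On the other hand,
\[
\partial_iG-\partial_jG=N!\,[u^N]\;u\,(e^{\pi_ju}-e^{\pi_iu})\prod_{l\ne i,j}(e^{\pi_lu}-1).
\]
Because $N\ge k$, this is strictly positive whenever $\pi_j>\pi_i$. So $\pi$ is uniform. The reward term of $J^0$ is symmetric, so its partial derivatives at the uniform law are equal. The first-order condition then forces $\log(\pi_i/\pref(i))$ to be constant in $i$. This contradicts the choice of $\pref$. \qed

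\subsection{A reference policy with a nearly linear KL cost}

The next two proofs use a response $y_0$ that is never rewarded and a finite \emph{block} of other responses.

\begin{lemma}\label{lem:price}
Let $\beta\in(0,1]$, $\lambda>0$ and $\tau\in(0,1/2]$. There is a reference policy with the following properties. Every policy with block mass $\tau z$ satisfies
\[
\beta\,\KL(\pi\|\pref)\ge\lambda z-\tau .
\]
If $z\ge1$ and the policy is uniform within the block, then
\[
\beta\,\KL(\pi\|\pref)\le\lambda z+\tau(z\log z+2).
\]
If it is instead uniform on one half of the block, the last bound increases by at most $\tau z\log2$.
\end{lemma}

\begin{proof}
Spread mass $\rho=\tau e^{-\lambda/(\beta\tau)}$ uniformly over the block and put the rest on $y_0$. By the chain rule, $\KL(\pi\|\pref)$ equals the binary divergence $\kl(\tau z\|\rho)$ plus $\tau z$ times the divergence within the block. The latter divergence is nonnegative, and equals $0$ and $\log2$ in the two uniform cases. Moreover,
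\[
\tau z\log\frac{\tau z}\rho-\tau z\le\kl(\tau z\|\rho)\le\tau z\log\frac{\tau z}\rho+2\tau,
\qquad
\beta\tau z\log\frac{\tau z}\rho=\lambda z+\beta\tau z\log z .
\]
The claims follow from $z\log z-z\ge-1$ and $\beta\le1$.
\end{proof}

\subsection{The first inequality in Theorem~\ref{thm:main}(iii)}

Suppose $\min\{N,s\}>500\,mn$, and put $k=\lfloor\min\{N,s\}/100\rfloor\ge4mn$. Take $2k+1$ responses as in the definition of $s$. Call one of them $y_0$, and divide the others, which form the block, into halves $Y_0$ and $Y_1$. Under $P_i$, exactly one of these responses is rewarded, and it is uniform in $Y_i$. Use Lemma~\ref{lem:price} with $\lambda=1/2$ and $\tau=k/N\le0.01$.

\paragraph{Separation.}
The policy with mass $1/N$ on each point of $Y_i$, and the rest on $y_0$, shows that
\[
\max J^i\ge1-e^{-1}-\tfrac12-3\tau\ge0.1 .
\]
Now let $\pi$ be any policy, with block mass $\tau z$. By a union bound, its best-of-$N$ value under $P_i$ is at most $N\pi(Y_i)/k$. These two bounds sum to $z$, so
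\[
J^0(\pi)+J^1(\pi)\le z-2(z/2-\tau)\le0.02 .
\]
Hence $\Reg_0+\Reg_1\ge0.18$.

\paragraph{Indistinguishability.}
Run the algorithm with every reward reported as zero. The queries of this run are independent of the rewarded responses, so under either law they hit one with probability at most $mn/k$. Each true transcript law is therefore within total variation $mn/k\le1/4$ of the law of this run. The two-point argument gives regret at least $0.045>\varepsilon_0$. \qed

\subsection{The second inequality in Theorem~\ref{thm:main}(iii)}

\paragraph{Two laws with equal moments.}
Fix an integer $r\ge2$ and $b\in(0,1]$. The Fej\'er kernel
\[
F(\omega)=\frac{\sin^2(r\omega/2)}{r\sin^2(\omega/2)},\qquad F(0)=r,
\]
is a nonnegative trigonometric polynomial of degree $r-1$ with mean one. For $i\in\{0,1\}$, give weight $F(\omega)/(2r)$ to each node
\[
\omega=\frac{\pi i}{2r}+\frac{\pi j}{r},\qquad j=0,\dots,2r-1,
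\]
and let $\nu_i$ be the resulting distribution of $p=b\sin^2(\omega/2)$. Averaging over $2r$ equally spaced nodes is exact for trigonometric polynomials of degree below $2r$. Hence $\nu_0$ and $\nu_1$ are probability laws on $[0,b]$ whose first $r$ moments agree.

Put $p_*=b\sin^2(\pi/(4r))\ge b/(4r^2)$. The two laws have the following properties.
\begin{itemize}
\item Under $\nu_0$, $p=0$ with probability $1/2$. Otherwise $p\ge4\cos^2(\pi/(4r))\,p_*\ge3p_*$.
\item Under $\nu_1$, $p\ge p_*$ always, and $p=p_*$ with probability $1/(2r^2\sin^2(\pi/(4r)))\ge8/\pi^2>0.8$.
\end{itemize}

\paragraph{The instances.}
Let $M=\min\{N,d\}$ and $\lambda=e^{-12}$, and suppose that
\begin{equation}\label{eq:large}
M\ge\frac{160\,r^2}{\lambda b}.
\end{equation}
Take a shattered set consisting of $y_0$ and a block of $k=M-1$ responses. Under $P_i$, draw $p\sim\nu_i$ and then reward each block response independently with probability $p$. Use Lemma~\ref{lem:price} with this $\lambda$ and with $\tau=1/(Np_*)$. Condition \eqref{eq:large} gives $Mp_*\ge40/\lambda$. Thus $\tau\le\lambda/40$, $kp_*\ge100$ and $N\ge128$.

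\paragraph{Separation.}
Consider the policy that is uniform within the block and has block mass $\tau z$. Put $v=z/(kp_*)\le z/100$. Given $p$, the number of rewarded responses is $X\sim\mathrm{Bin}(k,p)$, and all $N$ draws fail with probability at most
\[
\E e^{-vX}\le\exp\big(-kp(1-e^{-v})\big)\le\exp\Big(-\frac p{p_*}\,z\Big(1-\frac z{200}\Big)\Big).
\]
This is at most $\lambda$ if $z=13$ and $p\ge p_*$, or if $z=5$ and $p\ge3p_*$. Lemma~\ref{lem:price} now gives
\[
\max J^1\ge1-15\lambda,\qquad\max J^0\ge\tfrac12-6\lambda .
\]
Next take any policy, with block mass $\tau z$. If $z\ge8$, then
\[
J^0\le\tfrac12-8\lambda+\tau\le\tfrac12-7\lambda .
\]
If $z<8$, condition on $p=p_*$. The expected mass of the rewarded responses is then $z/N$. By Jensen's inequality and \eqref{eq:exp}, all $N$ draws fail with probability at least $(1-8/N)^N\ge e^{-8}/2$. Hence
\[
J^1\le1-0.4\,e^{-8}\le1-21\lambda .
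\]
In both cases $\Reg_0+\Reg_1\ge\lambda$.

\paragraph{Indistinguishability.}
Given $p$, each newly scored block response reveals a fresh $\mathrm{Bernoulli}(p)$ bit, however it is chosen. The transcript can therefore be simulated from $m$ such bits per prompt. A bit string with $l$ ones has probability $\E[p^l(1-p)^{m-l}]$. Summed over all strings, the absolute values of the coefficients of $p^j$ in these polynomials total $\binom mj2^j$. Since the first $r$ moments agree, the total variation distance between the two transcript laws is at most
\begin{equation}\label{eq:tv}
n\sum_{r<j\le m}\binom mj(2b)^j\le n\sum_{r<j\le m}\Big(\frac{2emb}{j}\Big)^j .
\end{equation}
Let $r_0=\lceil\log_2(4n)\rceil\ge2$. If $m\le r_0$, choose $r=m+1$ and $b=1$, so that \eqref{eq:tv} is zero. Otherwise choose $r=r_0$ and $b=r/(4em)$, so that \eqref{eq:tv} is at most $n2^{-r}\le1/4$. In either case $r^2/b\le4e\,m\min\{m,r_0\}$.

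If \eqref{eq:large} held for this choice, the two-point argument would give regret at least $\lambda/4>\varepsilon_0$. So regret at most $\varepsilon_0$ requires
\[
\min\{N,d\}<640\,e^{13}\,m\min\{m,r_0\}.
\]
Since $r_0\le5\log(2n)$, this proves the second inequality and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
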